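# From Diagnosis to Cure: Withholding Rewards to Free a Biased User from the Confirmation Trap

Claude

*Autonomous unpublished manuscript*

## Abstract

A Thompson Sampling user who misreads failures as successes can stay on a bad arm forever. Biechy et al. showed that an observer can diagnose this bias by forcing rewards to zero. We ask whether the same intervention can cure it, when the observer sees only actions, does not know the best arm, and is charged for every reward it destroys. Let $g(m)$ be the probability that a failure is misread at belief $m$, and let $\kappa=\sup_m g(m)/m$. Under mild regularity, the threshold is $\kappa=1$. Below it, a three-phase protocol achieves logarithmic regret, even where the unassisted user has linear regret. Above it, even an observer who knows the best arm faces regret exponents arbitrarily close to one. For the canonical kernels of Biechy et al. and a common prior on $K$ arms, the best guaranteed long-run share of the optimal reward is exactly $1/K+(1-1/K)(1-q)^K$. Here $q$ is the probability that an arm which never pays produces only finitely many perceived failures. Finally, the cure requires knowing the horizon. Without it, polynomial regret is unavoidable for arbitrarily weak bias.

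## 1 Introduction

An AI system that detects a cognitive bias in its user still has to decide what to do about it. Biechy, Li, He and Qiu [1] model a user who runs Thompson Sampling but becomes less likely to notice an arm's failures as her confidence in it grows. They prove that she can fall into a *confirmation trap* with linear regret. They also show that an observer who sees only her actions can expose the bias by zeroing rewards. As they point out, this diagnosis does not by itself improve her welfare.

Their observer looks poorly equipped to help. It can only take rewards away, and all it knows about the arms comes through the judgment it wants to correct. We ask: *can an observer who never sees a reward, and can only destroy rewards, make the user better off?*

It can. Making all arms pay rarely moves beliefs into a range where the bias preserves the ranking of the arms. Withholding all rewards then forces the user to explore, and her pull counts reveal that ranking. A short period of deprivation removes a loss that would otherwise grow linearly.

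Our contributions are:

- **Logarithmic Cure:** A protocol with $O(\log T)$ regret, destroyed rewards included, when $\kappa<1$. With no knowledge of the instance, it loses only a factor that diverges as slowly as desired (Theorem 5.3).
- **Sharp Threshold:** When $\kappa>1$, no observer has regret $O(T^{\rho})$ in all environments for any $\rho<1$ (Theorem 4.2).
- **Exact Residual Loss:** For the canonical kernels of [1], the same protocol attains the optimal worst-case long-run loss, which we compute (Theorem 5.4).
- **Necessity of the Horizon:** Every observer that does not know $T$ has polynomial regret in some environment, even if it sees the rewards (Theorem 4.3).

## 2 Related Work

**Assisting a learner from her actions.** The closest setting is the assistive bandit of Chan et al. [2], where a robot sees a human's choices but not her rewards. It can make an inconsistent learner consistent. However, it chooses which arm is executed, and the human perceives rewards correctly. Our observer has neither advantage. Inverse bandit methods [3, 4] recover rewards or beliefs from actions without trying to change them.

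**Reward poisoning and teaching.** Suppressing every arm except a known target is a standard attack [5, 6], and our last phase uses it. Shi et al. [7] first learn a target and then teach it through reward adjustments, at logarithmic cost. We follow that order. Their server observes the rewards and may raise or lower them, and their clients record them faithfully. Our main difficulty is finding the target through a biased user's choices.

**Misspecified bandits and urns.** Misspecification can give optimized bandit algorithms polynomial regret [8] and change the long-run behavior of Thompson Sampling [9]. Theorem 4.3 uses the Lai–Robbins change of measure [10], in the spirit of [8]. Restarts normally remove the need to know the horizon while preserving logarithmic regret [11], but a user's memory cannot be restarted. We treat beliefs as generalized urns, following [12, 13].

## 3 Problem Setup

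**Environment and user.** We use the Bernoulli model of [1]. There are $K\ge2$ arms with means $\boldsymbol\mu\in(0,1)^K$, not all equal. Write $\mu^\star=\max_k\mu_k$ and $\Delta_k=\mu^\star-\mu_k$. The user has independent priors $\mathrm{Beta}(\alpha_k,\beta_k)$, with $s_k=\alpha_k+\beta_k$. After $n$ pulls of arm $k$, her posterior is $\mathrm{Beta}(A_k(n),B_k(n))$. Its mean $m_k(n)=A_k(n)/(n+s_k)$ is her *belief*.

In round $t$ she samples each posterior and pulls the arm $a_t$ with the largest sample. The observer then chooses $I_t\in\{0,1\}$, where $I_t=1$ zeroes the reward. A delivered success is perceived correctly. A delivered failure is perceived as a success with probability $g(m)$, where $m$ is her current belief about that arm. She updates on what she perceives.

**Definition 3.1 (Kernels).** A kernel $g:[0,1]\to[0,1]$ is *admissible* if it is continuous, $0<g<1$ on $(0,1)$, and $g(m)=\gamma m+O(m^2)$ at $0$ for some $\gamma\ge0$. Its *reproduction number* is
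$$\kappa=\sup_{0<m\le1}g(m)/m .$$
The *canonical kernels* of [1] are
$$g(m)=\max\{\gamma m,\ 1-C(1-m)^p\},$$
where we take $0<\gamma<1$, $C>0$ and $p>1$.

Without intervention, an arm of mean $\mu$ is perceived to succeed with probability $f_\mu(m)=\mu+(1-\mu)g(m)$. We have
$$f_\mu(m)-m=(1-g(m))(\mu-\psi(m)),\qquad \psi(m):=\frac{m-g(m)}{1-g(m)} .$$
Thus $\psi(m)$ is the true mean that sustains belief $m$.

**Observers and regret.** Each intervention costs $c\ge0$ in addition to the reward it destroys:
$$R_T=\mathbb E\sum_{t=1}^T\big[\Delta_{a_t}+I_t(\mu_{a_t}+c)\big].$$

**Definition 3.2 (Observers).** A *blind* observer sees only the actions and its own interventions, as in [1]. An *informed* observer also knows $g$ and the priors, and sees past rewards and perceptions. An *omniscient* observer is informed and knows $\boldsymbol\mu$. An observer is *horizon-free* if its rule does not depend on $T$. Observers may randomize, but they never force an action.

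We write $N_k(t)$ for the number of pulls of arm $k$ by round $t$, and $\mathrm{kl}$ for Bernoulli relative entropy.

## 4 Theoretical Analysis: Limits of Assistance

This section shows that users with $\kappa<1$ can need help, and identifies two obstacles to giving it.

**Table 1: Summary of results.**

| Kernel | Achieved by a blind observer who knows $T$ | Lower bound |
|---|---|---|
| Admissible, $\kappa<1$ | Logarithmic regret (Thm. 5.3) | Polynomial if horizon-free (Thm. 4.3) |
| Admissible, $\kappa>1$ | No general cure | Exponents approaching 1 (Thm. 4.2) |
| Canonical, common prior | Loss fraction $(1-\frac1K)(1-(1-q)^K)$ (Thm. 5.4) | The same, even if omniscient (Thm. 5.4) |

**Traps without persistent confirmation.** A trap does not require beliefs to approach certainty.

**Proposition 4.1 (Unassisted Trap).** *Let $K=2$ and let $g$ be admissible. If $\psi(y)<\mu_2<\mu_1<\psi(x)$ for some $0<x<y<1$, then $R_T=\Omega(T)$ without interventions.*

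Proof in Appendix A.2.

**Self-sustaining beliefs.** If $g(y)>y$, belief $y$ can survive with no rewards at all. Call the interaction in which every reward is zeroed the *starved run*. Let $\Phi\in\{0,1,\dots,\infty\}$ be the total number of failures perceived in it.

**Theorem 4.2 (Incurable Users).** *The following hold for every observer, even an omniscient one.*

*(i) Let $K=2$ and $\mu_1>\mu_2$. If $g$ is admissible and $g(y)>y$, then*
$$\liminf_{T\to\infty}\frac{\log R_T}{\log T}\ge1-\frac{\log(1-\mu_1)}{\log(1-y)} .$$

*(ii) For any kernel, if all arms have the same prior, then*
$$R_T\ge \frac TK\sum_k\Delta_k\;\mathbb E\big[(1-\mu^\star)^{\Phi}\big].$$

Proof in Appendix A.3.

The exponent in (i) tends to one as $\mu_1\to0$. Every confirmation kernel in the sense of [1] satisfies $g(m)\ge\gamma m$ and $1-g(m)\le C(1-m)^p$ with $\gamma>0$ and $p>1$. These bounds give $\mathbb P(\Phi=0)>0$, so (ii) gives linear regret in every environment.

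**The horizon.** Moving the belief about an arm pulled $t$ times takes order $t$ interventions. A cheap treatment must therefore be given early, and its length must suit the horizon. Define
$$\Psi(m)=\max_{[0,m]}\psi,\qquad \rho(g)=\sup_{0<x<y<1}\left[1-\frac{\mathrm{kl}(\Psi(x),\Psi(y))}{\mathrm{kl}(x,y)}\right].$$

**Theorem 4.3 (No Horizon-Free Cure).** *Let $K=2$ and let $g$ be admissible with $\kappa<1$. For every $\rho<\rho(g)$ there are environments $\boldsymbol\mu,\boldsymbol\mu'$ such that every horizon-free informed observer satisfies*
$$\sum_T \frac{R_T(\boldsymbol\mu)}{T^2}=\infty\qquad\text{or}\qquad R_T(\boldsymbol\mu')\ge T^\rho\ \text{ for all large }T.$$
*Moreover, $\rho(g)>0$ and $\rho(g)\ge\gamma$. If $\psi$ is not strictly increasing, then $\rho(g)=1$.*

Proof in Appendix A.4.

Either alternative gives regret at least $T^\rho$ for infinitely many $T$.

## 5 Active Interventions and Cure

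**The protocol.** The observer needs only the pull counts.

**Definition 5.1 (Dilute–Starve–Commit).** Fix a dose $\epsilon\in(0,1)$ and a length $L$. Until it commits, the observer applies rules 1 and 2 to each arm separately.

1. **Dilute.** On each of the arm's first $L$ pulls, let the reward through independently with probability $\epsilon$.
2. **Starve.** Zero all its later pulls.
3. **Commit.** Let $\tau$ be the round in which the last arm reaches $L$ pulls. Let $\sigma$ be the first round after $\tau$ in which the chosen arm already had a maximal pull count. Set $\hat k=a_\sigma$. From round $\sigma$ on, zero a reward exactly when $a_t\ne\hat k$.

As a safeguard, the observer stops intervening for good after $\lceil\sqrt T\rceil$ interventions.

The analysis shows that, before commitment and for $n\ge L$,
$$m_k(n)\approx\frac{\epsilon\mu_k}{1-\gamma}\Big(\frac Ln\Big)^{1-\gamma}.$$
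The distortion is now the same for all arms. A worse arm that leads in pulls therefore has a lower belief than the best arm, and the user will almost never choose it.

**Curing the trap.** One parameter controls all the constants.

**Definition 5.2 (Regular Instances).** Let $H\ge2$ be an integer and $\bar m\in[1/H,1]$. An instance is *$H$-regular up to $\bar m$* if:

- $K\le H$, and all prior parameters lie in $[1/H,H]$;
- all means and all positive gaps $\Delta_k$ are at least $1/H$;
- for some $\gamma\ge0$ and all $m\le\bar m$, we have $g(m)\le(1-1/H)m$ and $|g(m)-\gamma m|\le Hm^2$.

It is *$H$-regular* if this holds with $\bar m=1$.

Every instance with an admissible kernel and $\kappa<1$ is $H$-regular for some $H$. So is every instance with an unbiased user.

**Theorem 5.3 (Logarithmic Cure).**

*(i) For each $H$ there is $M_H$ such that the protocol with $\epsilon=10^{-3}H^{-5}$ and $L=\lceil M_H\log T\rceil$ has $R_T=O(\log T)$, uniformly over $H$-regular instances.*

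*(ii) For any $w_T\to\infty$ there are parameters $(\epsilon_T,L_T)$, independent of the instance, such that $R_T=O(w_T\log T)$ for every admissible kernel with $\kappa<1$, every environment and all priors.*

Proof in Appendix A.5.

User and observer together form a bandit policy. By the Lai–Robbins argument, an observer with subpolynomial regret in all environments cannot improve on order $\log T$. We call the protocol in (ii), with $w_T\le\log T$, the *universal protocol*.

**Persistent confirmation.** Canonical kernels have $\kappa>1$, so some loss remains. Call an arm *refractory* if it would produce only finitely many perceived failures when pulled forever with every reward zeroed. Let $q$ be the probability of this event. It depends on the kernel and the prior, but not on $\boldsymbol\mu$.

**Theorem 5.4 (Exact Residual Loss).** *For a canonical kernel and a common prior,*
$$\inf_{\text{observers}}\ \sup_{\boldsymbol\mu}\ \limsup_{T\to\infty}\frac{R_T}{\mu^\star T}=\Big(1-\frac1K\Big)\Big(1-(1-q)^K\Big).$$
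*The value is the same for blind and omniscient observers, and the universal protocol attains it. If $C\le1$, then $q=1$.*

Proof in Appendix A.6.

With probability $(1-q)^K$ no arm is refractory, and the user is cured. Otherwise, in the worst environments, no observer does better than a uniformly random arm.

**Remark 5.5 (Diagnosis against cure).** The test of [1] is certified at error $\delta$ when a union bound on the probability of perceiving any zeroed reward as a failure is at most $\delta/6$. If this holds at the prior, then $q\ge1-\delta/6$. The condition that certifies the diagnosis thus nearly rules out a worst-case cure.

## 6 Worked Examples

The figures below are calculated bounds; we ran no simulations.

**Takeaway 1 (A trap can be removed).** Let $g(m)=\min\{0.9m,\max\{0.2m,1-4(1-m)^2\}\}$. Then $\kappa=0.9$, $\psi(0.5)=4/9$ and $\psi(0.7)=7/37$. At $\boldsymbol\mu=(0.4,0.2)$, regret is linear without help and logarithmic under the protocol. Also $\rho(g)=1$, so no horizon-free observer guarantees any exponent below one.

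**Takeaway 2 (The residual can be negligible).** Take the kernel $(\gamma,C,p)=(0.15,36,1.17)$ that [1] fitted to a language model, with two arms and uniform priors.

Along a path of perceived successes, $\sum_n(1-g(m(n)))\le\sum_{j\ge2}\min\{1,36j^{-1.17}\}<150$. So at $\boldsymbol\mu=(0.999,0.99)$, with probability above $0.18$, neither arm would ever show a failure. The two arms are then symmetric, and the unassisted loss fraction exceeds $8\times10^{-4}$.

For the assisted user, note that $g(m)=0.15m\le0.1425$ for $m\le0.95$. A starved arm with $S$ perceived successes and $F$ failures passes belief $0.95$ only when $S-19F\ge19$. Until then $7^{S-19F}$ is a supermartingale, so $q\le7^{-19}$. The assisted long-run loss fraction is below $10^{-16}$ in every environment.

**Takeaway 3 (Strong bias resists treatment).** The kernels $(0.5,1,2)$ and $(0.5,0.01,2)$ simulated in [1] have $q=1$. With a common prior, no observer guarantees more than uniformly random play does.

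## 7 Discussion

**Scope of the results.** We leave open the boundary case $\kappa=1$, the necessity of the factor $w_T$, and the optimal horizon-free rate. Our constants are very large and have not been optimized. The user is assumed not to model the observer.

**Intervention and consent.** Treatment lowers early rewards in exchange for later ones, and Theorem 4.3 limits how long that decision can be postponed. A gain in expected reward does not justify withholding outcomes from a person without consent.

## A Proofs

### A.1 Preliminaries

Take independent *arm variables* $Y_{k,n}\sim\mathrm{Bernoulli}(\mu_k)$, $U_{k,n}\sim\mathrm{Unif}[0,1]$ and, for the protocol, coins $D_{k,n}\sim\mathrm{Bernoulli}(\epsilon)$. The $n$th pull of arm $k$ is perceived as a success if it delivers $Y_{k,n}=1$ or if $U_{k,n}\le g(m_k(n-1))$. Thompson samples are posterior quantiles of further independent uniforms, one per arm and round. They remain fresh when we condition on the arm variables.

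Let $\ell_T$ count the rounds up to $T$ that are suboptimal or zeroed. Then
$$\min_{k:\Delta_k>0}\Delta_k\cdot\mathbb E\ell_T\le R_T\le(1+c)\,\mathbb E\ell_T .$$

Fix an arm. Let $X_{n+1}$ be its next perception, $\pi_n$ the conditional success probability, and $\xi_{n+1}=X_{n+1}-\pi_n$. Then
$$m(n+1)-m(n)=\frac{\pi_n-m(n)+\xi_{n+1}}{n+s+1}.\tag{1}$$
Each step has size at most $1/(n+1)$. The noise series converges almost surely, and Azuma's maximal inequality gives
$$\mathbb P\Big(\sup_{n_0\le n<n'}\Big|\sum_{i=n}^{n'-1}\frac{\xi_{i+1}}{i+s+1}\Big|>\zeta\Big)\le2e^{-\zeta^2n_0/8}.\tag{2}$$

For $\theta\sim\mathrm{Beta}(A,B)$ with mean $m$, we use the known bound [14]
$$\mathbb P(\theta\ge z)\le e^{-(A+B)\mathrm{kl}(m,z)}\quad(z\ge m),\tag{3}$$
and the same bound for $\mathbb P(\theta\le z)$ when $z\le m$. It is Chernoff's bound for $(1-z)G_A-zG_B$, with independent Gamma variables, at parameter $(z-m)/(z(1-z))$.

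Let $\theta,\theta'$ be Beta variables with first parameters at least $b$ and means $m,m'$, where $m'\le\lambda^2m$ and $0<\lambda<1$. Apply (3) at $z=\lambda m$, together with $\mathrm{kl}(u,v)\ge(u-v)^2/(2\max\{u,v\})$. This gives
$$\mathbb P(\theta'\ge\theta)\le2e^{-b(1-\lambda)^2/2}.\tag{4}$$

**Lemma A.1 (Barriers).** *Let $g$ be admissible and $z\in(0,1)$. In each case below there are $n_0$ and an event of positive probability, determined by one arm's variables, on which the conclusion holds for all $n\ge n_0$.*

*(a) If $f_\mu(z)<z$, then $m(n)\le z$, whatever is zeroed.*

*(b) If $g(z)>z$, then $m(n)\ge z$, whatever is zeroed.*

*(c) If $f_\mu(z)>z$, then $m(n)\ge z$ when nothing is zeroed.*

*Proof.* For (a), choose a small $\eta>0$ such that $\bar g=\max_{[z-2\eta,z]}g$ satisfies $\bar\pi:=\mu+(1-\mu)\bar g<z-2\eta$. Put $V_i=\mathbf 1\{Y_i=1\text{ or }U_i\le\bar g\}$. Require that the first $n_0$ natural rewards are zero and are perceived as failures. Also require $|\sum_{i=n_0+1}^n(V_i-\bar\pi)|\le\eta n/2$ for all $n>n_0$. For large $n_0\ge1/\eta$, these independent events have positive probability and give $m(n_0)\le z-2\eta$.

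Suppose $n'>n_0$ is the first index with $m(n')>z$. Let $n$ be the last earlier index with $m(n)\le z-2\eta$. Since $X_i\le V_i$ for $n+2\le i\le n'$,
$$A(n')\le(z-2\eta)(n+s)+1+\bar\pi(n'-n-1)+\eta n'\le z(n'+s),$$
a contradiction.

For (b) and (c), exchange successes and failures and use $\underline g=\min_{[z,z+2\eta]}g$. The comparison variables are $\mathbf 1\{U_i\le\underline g\}$ and $\mathbf 1\{Y_i=1\text{ or }U_i\le\underline g\}$, respectively. ∎

### A.2 Proof of Proposition 4.1

By Lemma A.1(a) and (c), with positive probability $m_1(n)\le x$ and $m_2(n)\ge y$ for all $n\ge n_0$. Condition on such arm variables and put $z=(x+y)/2$. The probability that the samples satisfy $\theta_1<z<\theta_2$ is bounded below in every round. Indeed, (3) covers counts of at least $n_0$, and only finitely many posteriors have smaller counts. Hence $\mathbb EN_2(T)=\Omega(T)$. ∎

### A.3 Proof of Theorem 4.2

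**(i)** Fix $0<z<y$ and $h>1/\log\frac1{1-z}$, and let $n=\lceil h\log T\rceil$. Let $\mathcal A$ be the event that arm 1's first $n$ natural rewards are zero and are perceived as failures. Since $g(m)\to0$ as $m\to0$,
$$\mathbb P(\mathcal A)=\prod_{i=0}^{n-1}(1-\mu_1)\Big(1-g\big(\tfrac{\alpha_1}{s_1+i}\big)\Big)=(1-\mu_1)^ne^{-o(n)} .$$
Let $\mathcal B$ be the event of Lemma A.1(b) for arm 2 at level $y$. Choose $n_1\ge n_0$ with $\sum_{i\ge n_1}e^{-i\,\mathrm{kl}(y,z)}\le1/4$.

Condition on arm variables in $\mathcal A\cap\mathcal B$. The first $n_1$ rounds all select arm 2 with probability at least some $\eta>0$ independent of $T$, because only finitely many posteriors are involved.

Consider the later rounds in which arm 1 has count $n$. In each of them, (3) bounds its selection probability by $(1-z)^{n}e^{o(n)}+e^{-N_2\mathrm{kl}(y,z)}$. The count $N_2\ge n_1$ is different in each such round. For large $T$, a union bound therefore shows that arm 1 receives an $(n+1)$st pull by time $T$ with probability at most $1/2$. Thus
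$$R_T\ge\tfrac\eta2\,\mathbb P(\mathcal A)\,\mathbb P(\mathcal B)\,\Delta_2(T-n)=T^{1+h\log(1-\mu_1)-o(1)} .$$
Let $z\uparrow y$ and $h\to1/\log\frac1{1-y}$.

**(ii)** Build the starved run from the same $U_{k,n}$ and Thompson uniforms, and let $N_k^0$ denote its counts. Suppose $Y_{k,n}=0$ at every pull where the starved run perceives a failure. By induction, the actual run then has the same actions and perceptions, whatever the observer does.

Given the starved run, this has probability at least $(1-\mu^\star)^\Phi$. Hence $R_T\ge\sum_k\Delta_k\,\mathbb E[N_k^0(T)(1-\mu^\star)^\Phi]$. The starved run is symmetric in the arms, so each expectation equals $\frac TK\mathbb E[(1-\mu^\star)^\Phi]$. ∎

### A.4 Proof of Theorem 4.3

Choose $x<y$ with $\mathrm{kl}(\Psi(x),\Psi(y))<(1-\rho)\,\mathrm{kl}(x,y)$. Since $0<\Psi(x)\le\Psi(y)<1$, continuity gives $z\in(x,y)$ and means
$$\mu_2<\Psi(x)\le\Psi(y)<\mu_1<\mu_2'$$
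with $d:=\mathrm{kl}(\mu_2,\mu_2')<(1-\rho)\,\mathrm{kl}(x,z)$. Fix $h>1/\mathrm{kl}(x,z)$ and $\lambda$ with $dh<\lambda<1-\rho$. Set $\boldsymbol\mu=(\mu_1,\mu_2)$ and $\boldsymbol\mu'=(\mu_1,\mu_2')$. Assume $\sum_TR_T(\boldsymbol\mu)/T^2<\infty$, and work under $\boldsymbol\mu$.

**Arm 1 gains a high belief.** Almost surely $\sum_T\ell_T/T^2<\infty$, and so $\sum_t(\ell_t-\ell_{t-1})/t<\infty$. Kronecker's lemma gives $N_1(t)\sim t$. If $J_i$ indicates that the $i$th pull of arm 1 is zeroed, it follows that $\sum_iJ_i/i<\infty$.

In (1) we have $\pi_i\ge f_{\mu_1}(m_1(i))-J_{i+1}$. On $[0,y]$,
$$f_{\mu_1}(m)-m\ge(1-\kappa)(\mu_1-\Psi(y))>0 .$$
The noise and intervention series both converge. Hence every excursion below $y$ ends, and the depths of these excursions tend to zero. So $\liminf_i m_1(i)\ge y$.

**Arm 2 is explored too little.** Some $x'\in(0,x]$ has $\psi(x')>\mu_2$. Lemma A.1(a) gives an event $\mathcal B$ of positive probability on which $m_2(n)\le x$ for $n\ge n_0$.

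On $\mathcal B$, for large $t$ with $N_2(t-1)\ge h\log t$, (3) bounds the conditional probability of $a_t=2$ by $t^{-h\,\mathrm{kl}(x,z)}+e^{-\Omega(t)}$. This is summable. The conditional Borel–Cantelli lemma gives $N_2(T)\le h\log T+O(1)$ almost surely on $\mathcal B$.

**Change of measure.** Let $\Lambda_T$ be the log-likelihood ratio of $\boldsymbol\mu$ to $\boldsymbol\mu'$ for the history up to $T$, natural rewards included. It is the sum of the first $N_2(T)$ terms of an i.i.d. sequence with mean $d$. By the strong law, $\Lambda_T\le\lambda\log T$ eventually on $\mathcal B$. For large $T$,
$$\mathbb P_{\boldsymbol\mu'}\big(N_2(T)\le \tfrac T2\big)\ge T^{-\lambda}\,\mathbb P_{\boldsymbol\mu}\big(N_2(T)\le \tfrac T2,\ \Lambda_T\le\lambda\log T\big)\ge\tfrac12T^{-\lambda}\,\mathbb P_{\boldsymbol\mu}(\mathcal B).$$
Arm 2 is optimal under $\boldsymbol\mu'$, so $R_T(\boldsymbol\mu')=\Omega(T^{1-\lambda})$. This eventually exceeds $T^\rho$.

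**The value of $\rho(g)$.** If $\psi$ is not strictly increasing, then $\Psi$ is constant on an interval and $\rho(g)=1$. Otherwise $\Psi=\psi$. Letting $x\to0$ and using $1-\psi(y)=(1-y)/(1-g(y))$ gives
$$\rho(g)\ge\frac{\log(1-g(y))}{\log(1-y)}>0 .$$
The ratio tends to $\gamma$ as $y\to0$. ∎

### A.5 Proof of Theorem 5.3

We treat instances that are $H$-regular up to $\bar m$, since Theorem 5.4 needs this generality. Put
$$\epsilon=10^{-3}H^{-5},\qquad \delta=\frac1{20H},\qquad \nu_k=\frac{\epsilon\mu_k}{1-\gamma}\in\Big[\frac\epsilon H,H\epsilon\Big],\qquad b=\frac{\epsilon L}{2H}.$$
The letter $M$ denotes constants that depend only on $H$ and may change between lines. In the two lemmas we may assume that $L$ exceeds any such constant, since otherwise the bounds are trivial.

The *tape* $\hat m_k(n)$ is the belief after $n$ pulls of arm $k$ under rules 1 and 2 alone. It is a function of that arm's variables. Define
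$$\mathcal S=\{\hat m_k(n)\le\bar m\text{ for all }k\text{ and }n\ge\sqrt L\},$$
$$\mathcal G=\Big\{\Big|\log\frac{\hat m_k(n)}{\nu_k(L/n)^{1-\gamma}}\Big|\le5\delta\text{ for all }k\text{ and }n\ge L\Big\}.$$
When $\bar m=1$, the event $\mathcal S$ is certain.

**Lemma A.2 (Tapes).** $\mathbb P(\mathcal S\setminus\mathcal G)\le Me^{-L/M}$.

*Proof.* Fix an arm, and drop the index and the hat.

**Dilution.** For $n<L$, the drift in (1) is $f_{\epsilon\mu}(m)-m$. For $m\le2H\epsilon$ it differs from $\epsilon\mu(1-m/\nu)$ by at most $6H^3\epsilon^2\le\eta:=\epsilon\delta/(8H)$. For $2H\epsilon\le m\le\bar m$ it is at most $\epsilon-m/H\le-\epsilon$. So the drift is at least $\eta$ below $(1-\delta/4)\nu$, and at most $-\eta$ on $[(1+\delta/4)\nu,\bar m]$.

Take $n_0=\lceil e^{-3/\eta}L\rceil$ and $\zeta=\delta\nu/8$. For large $L$ we have $n_0\ge\max\{\sqrt L,1/\zeta\}$ and $\eta\sum_{n=n_0}^{L-1}(n+s+1)^{-1}>2$. Discard the exceptional event in (2).

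On $\mathcal S$, the belief cannot stay above $(1+\delta/4)\nu$ throughout $[n_0,L]$, since it would fall by more than one. After its last visit at or below that level, it gains at most $1/n_0+\zeta$. The same argument applies from below. Hence $|m(L)/\nu-1|\le\delta/2$, which gives $|\log(m(L)/\nu)|\le\delta$ and $A(L)\ge b\ge1$.

**Starvation.** Condition on the first $L$ pulls, with $A(L)\ge b$. For $n\ge L$ set
$$W_n=\sum_{i=L}^{n-1}\frac{X_{i+1}-g(m(i))}{A(i)} .$$
Each success raises $A$ by one, so $\sum_{i\ge L}X_{i+1}/A(i)^2\le2/A(L)$. Let $\lambda=\pm\delta A(L)/4$ and $u_i=\lambda/A(i)$. Then
$$Q_n=\prod_{i=L}^{n-1}(1+u_i)^{X_{i+1}}e^{-u_ig(m(i))}$$
is a nonnegative supermartingale. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we have $\log Q_n\ge\lambda W_n-2\lambda^2/A(L)$. By Ville's inequality, $\sup_n|W_n|\le\delta$ except with probability $2e^{-\delta^2b/8}$. Discard this exceptional event too.

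The sum $\sum_{i=L}^{n-1}X_{i+1}/A(i)$ is within $1/A(L)$ of $\log(A(n)/A(L))$, and $A(i)=m(i)(i+s)$. Thus, on $\mathcal S$,
$$\log\frac{m(n)}{m(L)}=\sum_{i=L}^{n-1}\frac1i\Big(\frac{g(m(i))}{m(i)}-1\Big)+e_n,\qquad|e_n|\le\delta+\frac ML\le2\delta .$$
The bound $g(m)/m\le1-1/H$ first gives $m(n)\le2\nu(L/n)^{1/H}$. Consequently,
$$\sum_{i\ge L}\frac1i\Big|\frac{g(m(i))}{m(i)}-\gamma\Big|\le H\sum_{i\ge L}\frac{m(i)}i\le4H^2\nu\le\delta .$$
Substituting back gives $|\log(m(n)/\nu)+(1-\gamma)\log(n/L)|\le4\delta+1/L\le5\delta$. A union bound over the arms finishes the proof. ∎

**Lemma A.3 (Loss Moments).** *Without the safeguard, for $r\in\{1,4\}$,*
$$\mathbb E[\ell_T^r\mathbf 1_{\mathcal S}]\le M\big(L^r+T^{r+1}e^{-L/M}\big).$$

*Proof.* Condition on arm variables in $\mathcal G$. For $n\ge L$, each tape has $A_k(n)\ge b$ and $\hat m_k(n)\le(L/n)^{1/H}$.

**Step 1: every arm soon reaches $L$ pulls.** Let $Z=\min_k\min_{0\le n\le L}\hat m_k(n)$ and $n^*=L(4/Z)^H$. Up to round $\tau$, some arm has count below $L$ and belief $m\ge Z$. Its sample satisfies $\mathbb E\theta^2\le m^2(1+1/A)\le m^2(1+H)$. By the Paley–Zygmund inequality, it exceeds $Z/2$ with probability at least $1/(4H+4)$.

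An arm with count above $n^*$ has belief at most $Z/4$. By Markov's inequality, its sample is below $Z/2$ with probability at least $1/2$.

So in each round, with probability at least $2^{-H}/(4H+4)$, the user pulls an arm with count at most $n^*$. There can be at most $K(n^*+1)$ such pulls. Thus $\tau$ is stochastically dominated by a sum of that many geometric variables. For $j\le4H$, the conditional $j$th moment of $\tau/L$ is at most $MZ^{-Hj}$.

To average over the arm variables, let $N$ be the last $n$ at which some arm has $\sum_{i\le n}D_{k,i}Y_{k,i}<\epsilon n/(2H)$, with $N=0$ if there is none. Hoeffding's inequality gives $\mathbb P(N\ge n)\le Me^{-n/M}$. Delivered successes are always perceived, so $1/Z\le M(1+N)$. Therefore
$$\mathbb E[(\tau/L)^{Hr}\mathbf 1_{\mathcal G}]\le M.\tag{5}$$
Between $\tau$ and $\sigma$, the maximal count is unchanged and at most $\tau$. Hence $\sigma\le K\tau+1$.

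**Step 2: the commitment is correct.** Consider a round in $(\tau,\sigma]$ in which a suboptimal arm $j$ has maximal count $n$. An optimal arm $k$ has some count $n'\in[L,n]$. Since $\mu_j/\mu^\star\le e^{-1/H}$,
$$\hat m_j(n)\le e^{10\delta}\frac{\mu_j}{\mu^\star}\,\hat m_k(n')\le e^{-1/(2H)}\hat m_k(n') .$$
By (4), arm $j$ is pulled with probability at most $Me^{-L/M}$. A wrong commitment by time $T$ therefore has probability at most $MTe^{-L/M}$.

**Step 3: the user follows.** Discard the arm variables for which
$$\sum_{j=n+1}^{n+i}Y_{k,j}<\frac i{2H}-\frac b2\qquad\text{for some }k,\ n\le T,\ i\ge1 .$$
This inequality requires $i>bH$. By Hoeffding's inequality, the discarded event has probability at most $MTe^{-L/M}$.

Suppose $\sigma\le T$. Before round $\sigma$, arm $\hat k$ has count at most $\tau$. After $i$ further pulls, its belief is at least
$$\frac{b/2+i/(2H)}{\tau+2H+i}\ge z:=\frac{L}{M\tau}.$$
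Every other arm follows its tape, so its belief is at most $z/2$ once its count exceeds $L(2/z)^H$. By (4), the probability that any such arm is pulled by time $T$ is at most $MTe^{-L/M}$.

Outside the exceptional events,
$$\ell_T\le\sigma+K\big(L(2/z)^H+1\big)\le ML(\tau/L)^H .$$
If $\sigma>T$, the same bound follows from $\ell_T\le T<\sigma$. On the exceptional events use $\ell_T\le T$. The claim now follows from (5) and Lemma A.2. ∎

**Conclusion.** The safeguard changes nothing when $\ell_T<\sqrt T$. So the safeguarded loss is at most $\ell_T+\ell_T^4/T$, where $\ell_T$ is the loss without it. Take $L=\lceil5M\log T\rceil$, with $M\ge1$ from Lemma A.3. The full protocol then satisfies
$$\mathbb E[\ell_T\mathbf 1_{\mathcal S}]\le M_H'\log T\qquad(T\ge2),\tag{6}$$
where $M_H'$ depends only on $H$. Taking $\bar m=1$ proves (i).

For (ii), use the parameters of the largest $H\le T$ with $M_H'\le w_T$, or those of $H=2$ if there is none. This $H$ tends to infinity, so (6) eventually applies to any fixed instance in (ii). We also have $\epsilon_T\to0$ and $L_T\to\infty$. ∎

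### A.6 Proof of Theorem 5.4

Let $m^0_k(n)$ be the belief after $n$ pulls of arm $k$ with every reward zeroed. These sequences are independent across arms.

**Step 1: almost surely, an arm is refractory or $m^0(n)\to0$.** The kernel has finitely many fixed points. By (1), the belief cannot remain forever in a compact interval free of fixed points. It can also cross such an interval against the drift only finitely often. So it converges to a fixed point, as in [12].

If $C>1$, the fixed points are $0$, $1$ and $m^\dagger=1-C^{-1/(p-1)}$. We use Pemantle's theorem [13]: a stochastic approximation with steps of order $1/n$ and bounded noise converges with probability zero to a linearly unstable equilibrium, provided that nearby the drift is $C^2$ and the noise is uniformly nondegenerate. It applies at $m^\dagger$, where $g$ is smooth, $g'=p>1$ and $0<g<1$. So the limit is $0$ or $1$.

If $C\le1$, then $g(m)>m$ on $(0,1)$. The belief dominates the Pólya urn driven by the same uniforms, whose limit is positive. So the limit is $1$.

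Now put $\phi_i=1-g(m^0(i))\le C(B(i)/(i+s))^p$. The process $B(n)/\prod_{i<n}(1+\phi_i/B(i))$ is a nonnegative martingale, hence almost surely bounded. On the event $m^0(n)\to1$ we have $\phi_i/B(i)=o(1/i)$, and so $B(n)=n^{o(1)}$. Then $\sum_i\phi_i<\infty$, the product converges, and $B(n)$ is bounded. The arm is therefore refractory. In particular, $q=1$ when $C\le1$.

**Step 2: almost surely, $\Phi<\infty$ exactly when some arm is refractory.** If no arm is refractory, any arm pulled infinitely often produces infinitely many failures.

Otherwise, condition on the arm variables. By Step 1 and (3), in every round there is probability bounded away from zero that all refractory arms sample above $1/2$ and all others sample below it. So almost surely, for large $t$, some refractory arm has count $\Omega(t)$ and belief $1-O(1/t)$. By (3), it samples below $1-t^{-1/2}$ with probability $e^{-\Omega(\sqrt t)}$.

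Suppose a non-refractory arm is pulled infinitely often. Eventually its posterior has $B\ge\max\{A,4\}$. For $t\ge16$, (3) bounds the probability that it samples above $1-t^{-1/2}$ by
$$2^{A+B}t^{-B/2}\le(4/\sqrt t)^B\le256/t^2 .$$
Its selection probabilities are then summable, contradicting the conditional Borel–Cantelli lemma. Hence $\Phi<\infty$, and
$$\mathbb P(\Phi<\infty)=1-(1-q)^K .$$

**Step 3: lower bound.** Apply Theorem 4.2(ii) with $\boldsymbol\mu=(\eta,\eta^2,\dots,\eta^2)$:
$$\frac{R_T}{\mu^\star T}\ge\Big(1-\frac1K\Big)(1-\eta)\,\mathbb E[(1-\eta)^\Phi].$$
As $\eta\to0$, the right side tends to $(1-1/K)\,\mathbb P(\Phi<\infty)$.

**Step 4: upper bound.** Fix $\boldsymbol\mu$ and run the universal protocol. Let $N^-_T$ count its suboptimal pulls. The safeguard gives $R_T\le\mu^\star\,\mathbb EN_T^-+(1+c)\lceil\sqrt T\rceil$.

On $\{\Phi<\infty\}$, the starved run perceives no failure after some finite round. For any fixed $t_0$, the protocol zeroes the first $t_0$ rewards with probability tending to one. If it zeroes every reward up to the starved run's last failure, the two runs agree forever. By symmetry of the starved run,
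$$\mathbb E[N_T^-\mathbf 1_{\{\Phi<\infty\}}]\le\Big(1-\frac1K\Big)\mathbb P(\Phi<\infty)\,T+o(T).$$

It remains to show that $\mathbb E[N_T^-\mathbf 1_{\{\Phi=\infty\}}]=o(T)$, and we may assume $C>1$. Then $g(m)=\gamma m$ on some interval $[0,\bar m]$, so the instance is $H$-regular up to $\bar m$ for all large $H$. By (6), $\mathbb E[N_T^-\mathbf 1_{\mathcal S}]=o(T)$. It suffices to prove $\mathbb P(\{\Phi=\infty\}\setminus\mathcal S)\to0$.

Fix $n_0\ge4/\bar m$. The tapes agree with the starved beliefs up to $n_0$, except with probability at most $Kn_0\epsilon_T$. For large $T$, we have $\sqrt{L_T}\ge n_0$, and the drift of each tape is nonpositive on $[\bar m/2,\bar m]$. A tape with $\hat m_k(n_0)\le\bar m/2$ can then exceed $\bar m$ only if a noise sum in (2) exceeds $\bar m/4$. Hence
$$\limsup_T\mathbb P(\{\Phi=\infty\}\setminus\mathcal S)\le\mathbb P\Big(\Phi=\infty,\ \max_km_k^0(n_0)>\frac{\bar m}2\Big)+2Ke^{-\bar m^2n_0/128}.$$
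By Steps 1 and 2, every starved belief tends to zero on $\{\Phi=\infty\}$. Both terms therefore vanish as $n_0\to\infty$. ∎
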